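\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}:}

\begin{document}

\title{A parity law for the noise sensitivity\\ of full and right reset control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tangential zero crossings can make a reset control system sensitive to sensor noise. Since a reset is not invertible, it might steer a set of initial conditions of positive measure into such crossings. This work asks when that can happen. The scope is the zero-crossing resetting law, strictly proper linear plants, inputs generated by exosystems, and full reset or right reset compensators. Sensitivity is measured over finite horizons. The answer depends on the number $m$ of observable states that are not reset. If $m$ is odd, almost every initial condition is insensitive to noise, with no further condition on the loop. For every even $m\geq2$, there is a loop with one Clegg integrator that is sensitive on an open set. Continuous dependence on the initial condition holds almost everywhere in both cases. Two further results support the proofs. A solution starting outside the reset set is insensitive if and only if every reset occurs at a zero of odd order of the incoming error. At most $m-1$ resets occur in any time window of an explicit length, and this number is sharp.
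\end{abstract}

\begin{IEEEkeywords}
Reset control systems, impulsive dynamical systems, sensor noise, grazing, dwell time.
\end{IEEEkeywords}

\section{INTRODUCTION}

A reset compensator is a linear compensator that clears some of its states when the error vanishes. The first examples were the Clegg integrator \cite{clegg} and the first order reset element \cite{horowitz}, and a state-space theory was started in \cite{beker}. The closed loop has been modeled both as an impulsive dynamical system (IDS) \cite{bm,bmbd} and as a hybrid inclusion \cite{znt,bb}.

Ba\~nos, Mulero, Barreiro and Dav\'o \cite{bmbd} study well-posedness in the IDS framework, and theirs is the closest earlier work. They single out the full reset and right reset compensators, and they define continuous dependence and insensitivity to noise through the Hausdorff distance between trajectories. Both properties are then derived from the assumption that all crossings are transversal, with noise generated by an exosystem. This assumption is only sufficient, and it is checked by a backward reachability computation. The restriction on the noise is one motivation for the nondeterministic model of \cite{bb}. For vanishing perturbations of general hybrid systems, see \cite{sgt}.

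A basic question is left open by this analysis: {\em is a typical initial condition insensitive to noise?} Tangency is one extra equation, so a positive answer may be expected. For billiards, tangential collisions do affect only a null set, because the dynamics preserves volume \cite[Ch.~6]{cfs}. Generic continuity is also known for a class of hybrid automata \cite{tavernini}. A reset, however, is a projection. It takes every solution into a proper subspace, and nothing obvious prevents an open part of that subspace from leading to a tangency.

It turns out that this funneling is governed by a parity. Let $m$ be the number of observable non-reset states (Def.~II.1). For a full reset compensator, a minimal plant and no exogenous inputs, $m$ is the plant order. For strictly proper plants and full or right reset compensators, the contributions are the following.

\begin{itemize}
\item If $m$ is odd, almost every solution has only transversal crossings and is insensitive to noise. For even $m$, insensitivity still holds almost everywhere if the positive zeros of one scalar impulse response are simple (Prop.~V.2).
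\item For every even $m\geq2$, there is a plant of order $m$ whose loop with a Clegg integrator is sensitive on a nonempty open set (Prop.~V.3).
\item Continuous dependence holds almost everywhere for every $m$ (Prop.~V.1). Hence it does not by itself imply insensitivity to noise.
\item A solution starting outside the reset set is insensitive if and only if none of its resets is grazing. It then also tolerates arbitrary small bounded disturbances and any finite number of spurious resets near zero error (Prop.~IV.2).
\item At most $m-1$ resets occur in a window of explicit length, whatever the number of reset states. The number $m-1$ is sharp whenever the error drives the reset states (Props.~III.1 and III.2).
\end{itemize}

Concerning the last item, Zeno solutions are addressed in \cite{bm,bmbd,bb} through the length of decreasing sequences of reset intervals, and in \cite{clark} for trivially blocking linear hybrid systems. Those arguments are not used here. The bound is a counterpart of the disconjugacy criterion of de la Vall\'ee Poussin \cite{dlvp}, for an error signal that is only Lipschitz.

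Section II fixes the model and Section III counts the resets. Section IV characterizes the insensitive initial conditions, and Section V studies the measure of that set. Two technical results are proved in the Appendix.

\section{Reset control systems}

\subsection{Notation and Background}

The Euclidean norm is $\|\cdot\|$, the Hausdorff distance is $d_H$, and $D=d/dt$. The terms {\em null} and {\em almost every} refer to Lebesgue measure. A Bohl function is an output of an autonomous finite-dimensional linear system, called an exosystem. Two standard facts will be used. A nonzero real analytic function on a connected open set has a null zero set. The preimage of a null set under a submersion is null.

\subsection{Full reset and right reset compensation}

The feedback loop is that of \cite[Section III]{bmbd}. It consists of a strictly proper single-input single-output linear time-invariant plant, exosystems for the reference and the disturbance, and a reset compensator. Let $z\in\R^{n_\rho}$ collect the states that are reset. Let $\xi$ collect all the others, including those of the exosystems.

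A compensator is {\em right reset} if its non-reset states do not drive its reset states. This includes {\em full reset}, where all compensator states are reset. The closed loop then has the form
\begin{equation}\label{loop}
\dot\xi=F\xi+Gz,\qquad \dot z=Hz+Be,\qquad e=c\xi,\qquad
z(t^+)=0\ \text{ if } e(t)=0 .
\end{equation}
Throughout, {\em reset control system} means a system of the form \eqref{loop} with $c\neq0$. Put
\[
\x=(\xi,z)\in\R^n,\qquad A=\begin{pmatrix}F&G\\ Bc&H\end{pmatrix},\qquad
C=(c\ \ 0),\qquad A_R(\xi,z)=(\xi,0).
\]
The base system is $\dot\x=A\x$. The reset set is $\M=\{e=0,\ z\neq0\}$, and the after-reset set is $\M_R=\{e=0,\ z=0\}$. Solutions are left-continuous. They follow the base system, and jump to $A_R\x(t)$ at the {\em reset instants}, where $\x(t)\in\M$.

Let $\M_{RU}$ be the set of states $(\xi,0)$ with $\xi$ unobservable for $(F,c)$. From such a state, $e$ and $z$ remain zero. Conversely, suppose that the base error from $(\xi,0)$ vanishes identically. Then $z\equiv0$ and $ce^{Ft}\xi\equiv0$, so $(\xi,0)\in\M_{RU}$. Thus the base error from any state outside $\M\cup\M_{RU}$ has isolated zeros, and the next reset instant is always well defined (cf.\ \cite[Prop.~III.4]{bmbd}).

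The {\em crossing instants} $\bar t_1<\bar t_2<\cdots$ are the successive zeros of $e$. By convention, $\bar t_{k+1}=\infty$ if there is no further zero or if $\x(\bar t_k^+)\in\M_{RU}$. A crossing at $t$ is {\em transversal} if $CA\x(t)\neq0$.

\head{Definition II.1 (non-reset order)} {\em The non-reset order $m\geq1$ is the rank of the observability matrix of $(F,c)$. Equivalently, $m=n-n_\rho-\dim\M_{RU}$.}

\medskip
The signals $e$ and $z$ depend only on the state modulo $\M_{RU}$. In observer canonical coordinates, the quotient system is
\begin{equation}\label{red}
\dot\xi_j=\xi_{j+1}+f_je+G_jz\quad(1\leq j\leq m),\qquad \dot z=Hz+Be,\qquad e=\xi_1,
\end{equation}
with $\xi_{m+1}:=0$, scalars $f_j$, rows $G_j$, and the same resetting law. It will be called the {\em reduced system}.

\section{Counting the reset instants}

For $\delta>0$, let
\[
L_j=|f_j|+\int_0^\delta|G_je^{Ht}B|\,dt .
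\]
Fix $\delta$ small enough that
\begin{equation}\label{delta}
\vartheta:=\sum_{j=1}^m\frac{j\,3^{j-1}}{(j-1)!}\,L_j\,\delta^j<1 .
\end{equation}
For instance, a Clegg integrator with the minimal plant $(b_1s^{m-1}+\dots+b_m)/(s^m+a_1s^{m-1}+\dots+a_m)$ has $L_j=|a_j|+\delta|b_j|$.

\head{Proposition III.1} {\em If the error vanishes at $m$ distinct instants of an interval of length $\delta$, then it vanishes identically from the first of them on. Consequently, every closed interval of length $\delta$ contains at most $m-1$ reset instants. Every solution is defined on $[0,\infty)$ and has finitely many crossings in bounded time.}

\head{Proof} Work with \eqref{red}. The case $m=1$ is immediate, so let $m\geq2$ and let the zeros be $s_1<\dots<s_m$. Put
\[
I_k=[s_k,s_{k+1}],\qquad \Omega(t)=\prod_{i=1}^m(t-s_i),\qquad
\omega_k=\max_{I_k}|\Omega|,\qquad E_k=\max_{I_k}|e| .
\]
For $t\in(s_k,s_{k+1}]$, one has $z(t)=\int_\ell^te^{H(t-s)}Be(s)\,ds$ for some $\ell\in[s_k,t]$. Hence $u_j:=f_je+G_jz$ satisfies $|u_j|\leq L_jE_k$ there.

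Integrating \eqref{red} shows that, on $[s_1,s_m]$, the error is a polynomial of degree less than $m$ plus
\[
\sum_{j=1}^m\frac1{(j-1)!}\int_{s_1}^{s_m}(t-s)_+^{j-1}u_j(s)\,ds ,
\]
where $(t-s)_+^0$ is the unit step. Let $\Gamma_p(\cdot,s)$ be $(\cdot-s)_+^p$ minus its Lagrange interpolant at $s_1,\dots,s_m$. The interpolant of $e$ is zero, and the polynomial part equals its own interpolant. Therefore
\[
e(t)=\sum_{j=1}^m\frac1{(j-1)!}\int_{s_1}^{s_m}\Gamma_{j-1}(t,s)\,u_j(s)\,ds .
\]
By Prop.~A.1, $|\Gamma_{j-1}(t,s)|\leq j(3\delta)^{j-1}\omega_l/\omega_k$ for $t\in I_l$ and $s$ in the interior of $I_k$. The lengths of the $I_k$ add up to at most $\delta$, so
\[
\frac{E_l}{\omega_l}\leq\vartheta\,\max_k\frac{E_k}{\omega_k}\qquad\text{for every } l .
\]
By \eqref{delta}, $e=0$ on $[s_1,s_m]$. Then $z=0$ on $(s_1,s_m]$, and \eqref{red} gives $\xi(s_1)=0$. The reduced state is thus zero after $s_1$, and no later reset or crossing occurs. The remaining statements follow. $\Box$

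\head{Proposition III.2} {\em If $B\neq0$, there are solutions with $m-1$ reset instants in arbitrarily short intervals. In that case, the reset intervals of all solutions have a common positive lower bound if and only if $m\leq2$.}

\head{Proof} Let $Q(t)=\prod_{i=1}^{m-1}(t-i)$. For small $h>0$, start \eqref{red} at $\xi_j(0)=h^{m-j}Q^{(j-1)}(0)$ and $z(0)=0$. On $[0,m]$, the functions $\eta_j(t)=h^{j-m}\xi_j(ht)$ satisfy
\[
|\dot\eta_j(t)-\eta_{j+1}(t)|\leq h^jL_j\max_{[0,t]}|\eta_1| .
\]
By Gronwall's inequality, $\eta_1\to Q$ uniformly on $[0,m]$ as $h\to0$. So $e$ changes sign at least $m-1$ times in $(0,mh)$.

Each crossing in this interval ends an arc that starts with $z=0$ and on which $e$ has constant sign. For small $h$, $B^Te^{Ht}B>0$ on $[0,mh]$. Hence $B^Tz\neq0$ at the end of the arc, and the crossing is a reset. Together with Prop.~III.1, this also gives the last statement. $\Box$

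\section{Sensitivity to sensor noise}

\subsection{Definitions and a motivating example}

With sensor noise $\nu$, the compensator receives the measured error $C\x-\nu$. The flow becomes
\begin{equation}\label{noisy}
\dot\x=A_o\x+b\,(C\x-\nu),\qquad A_o:=A-bC,
\end{equation}
where $b$ is the vector through which the error enters the loop. Its $z$-component is $B$. The state $z$ is cleared when $C\x-\nu=0$. If $\nu$ is a Bohl function, adding its exosystem to $\xi$ gives again a system of the form \eqref{loop}, so Prop.~III.1 applies to it.

\head{Definition IV.1 (\cite{bmbd})} {\em Let $\x$ be the solution with initial condition $\x_0$.
\begin{itemize}
\item There is continuous dependence at $\x_0$ if, for each $T\geq0$ that is not a reset instant of $\x$, the solutions $\x^*$ satisfy $d_H(\x^*([0,T]),\x([0,T]))\to0$ as $\x^*(0)\to\x_0$.
\item The point $\x_0$ is insensitive to noise if, for each noise exosystem and almost every $T>0$, the same limit holds for the noisy solutions $\x^*$ from $\x_0$ as the initial state of that exosystem tends to zero. Otherwise $\x_0$ is sensitive.
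\end{itemize}}

Let $\x_0\notin\M$ and let $t$ be a reset instant. The arc ending at $t$ starts outside $\M\cup\M_{RU}$, so the function $s\mapsto Ce^{As}\x(t)$ is not identically zero.

\head{Definition IV.2 (grazing)} {\em The reset at $t$ is grazing if this function has a zero of even order at $s=0$.}

\medskip
The term is borrowed from impact mechanics \cite{nordmark}. A tangency of odd order is not grazing, and neither is a crossing with $z=0$.

\medskip
{\em Example IV.1}: Consider the following plant and full reset compensator, with $z=(\zeta,\dot\zeta)$ and $e=-y$:
\[
\ddot y-2\dot y+8y=-12\zeta,\qquad \ddot\zeta-2\dot\zeta+4\zeta=e .
\]
Here $m=2$. The base eigenvalues are $1\pm\ii$ and $1\pm3\ii$. Thus $e^{\pi A}=-e^\pi I$, and every solution has a crossing in $[0,\pi)$. With time counted from that crossing, the solution is a multiple of
\[
e(t)=e^t\sin t\cos^2t,\qquad \zeta(t)=\tfrac16e^t\sin^3t .
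\]
If the multiple is nonzero, a grazing reset at $t=\pi/2$ sends the state to the origin. Hence {\em every solution is zero after time $3\pi/2$}.

Now let $0<\epsilon<1/3$ and $\zeta^*=(e^t/6+\epsilon)\sin^3t$. The compensator input that produces $\zeta^*$ is
\[
e^*=\sin t\,\big[(e^t-3\epsilon)\cos^2t+\epsilon(3\cos t-\sin t)^2\big].
\]
For $t\geq0$ it vanishes only at multiples of $\pi$. There $\zeta^*=\dot\zeta^*=0$, so no reset takes place. A corresponding plant output is $y^*=-e^t\sin t\cos^2t+\epsilon y_1$, where $y_1$ is the periodic solution of $\ddot y_1-2\dot y_1+8y_1=-12\sin^3t$. The noise $\nu=-y^*-e^*$ is $\epsilon$ times a fixed trigonometric polynomial. So this loop has {\em unbounded solutions under arbitrarily small periodic noise}.

\subsection{A necessary and sufficient condition}

The next notion allows much more general imperfections than Bohl noise.

\head{Definition IV.3 ($\epsilon$-solution)} {\em A left-continuous function $\x^*$ on $[0,T]$, together with a finite set of marked instants, is an $\epsilon$-solution if:
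\begin{itemize}
\item between marked instants, $\x^*$ is absolutely continuous and $\|\dot\x^*-A\x^*\|\leq\epsilon$ almost everywhere;
\item at each marked instant, $|C\x^*(t)|\leq\epsilon$ and $\x^*(t^+)=A_R\x^*(t)$;
\item whenever $C\x^*(t)>\epsilon$ and $C\x^*(t')<-\epsilon$, a marked instant lies between $t$ and $t'$.
\end{itemize}}

No bound is placed on the number of marked instants. The right reset structure makes the spurious ones harmless.

\head{Proposition IV.1} {\em Suppose that $\y(t)=e^{At}\y_0\notin\M$ for $0\leq t\leq\ell$. Then there is a constant $K$ such that, for every $\epsilon$, every $\epsilon$-solution $\x^*$ and every instant $a$,
\[
\|\x^*(a+t)-\y(t)\|\leq K\big(\epsilon+\|\x^*(a^+)-\y_0\|\big)
\]
for all $t\in(0,\ell]$ at which the left side is defined.}

\head{Proof} Write $\y=(\xi,z)$ and $e=c\xi$. First,
\begin{equation}\label{cone}
\|z(t)\|\leq K_0|e(t)|\qquad\text{on }[0,\ell]
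\end{equation}
for some $K_0$. Indeed, $z$ vanishes wherever $e$ does, which settles the case $e\equiv0$. Otherwise $e$ has finitely many zeros in $[0,\ell]$. At each of them, $\dot z=Hz+Be$ shows that $z$ vanishes to higher order than $e$. This proves \eqref{cone}.

Shift time so that $a=0$. Put $\rho=\epsilon+\|\x^*(0^+)-\y_0\|$ and $\Delta(t)=\max_{[0,t]}\|\xi^*-\xi\|$. At a marked instant $s\in(0,\ell]$, \eqref{cone} gives
\[
\|z^*(s^+)-z(s)\|=\|z(s)\|\leq K_0\big(\epsilon+\|c\|\Delta(s)\big).
\]
Integrate the equation for $z^*-z$ from the last marked instant in $(0,t)$, or from $0$ if there is none. This yields $\|z^*(t)-z(t)\|\leq K_1(\rho+\Delta(t))$. Since $\xi^*$ does not jump,
\[
\Delta(t)\leq\rho+\int_0^t\big[\epsilon+\|F\|\Delta(s)+\|G\|K_1(\rho+\Delta(s))\big]\,ds .
\]
Gronwall's inequality completes the proof. $\Box$

\head{Proposition IV.2} {\em For the solution $\x$ from $\x_0\notin\M$, the following are equivalent.
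\begin{itemize}
\item[(a)] No reset of $\x$ is grazing.
\item[(b)] For each $T$ that is not a reset instant of $\x$, every sequence of $\epsilon$-solutions $\x^\epsilon$ on $[0,T]$ with $\epsilon\to0$ and $\x^\epsilon(0)\to\x_0$ satisfies $d_H(\x^\epsilon([0,T]),\x([0,T]))\to0$.
\item[(c)] $\x_0$ is insensitive to noise.
\end{itemize}
They imply continuous dependence at $\x_0$.}

\head{Proof} (a)$\Rightarrow$(b). Let $t_1<\dots<t_N$ be the reset instants in $(0,T)$, and put $t_0=0$. Instants $a_k^\epsilon\to t_k$ with $\x^\epsilon(a_k^{\epsilon+})\to\x(t_k^+)$ are constructed by induction.

Take $a_0^\epsilon=0$. This choice is valid even if $0$ is marked for arbitrarily small $\epsilon$, since then $C\x_0=0$ and $A_R\x_0=\x_0$.

Given $a_k^\epsilon$ with $k<N$, put $\y(t)=e^{A(t-t_k)}\x(t_k^+)$. Choose $h>0$ so that $J=[t_{k+1}-h,t_{k+1}+h]$ lies in $(t_k,T)$ and contains no zero of $C\y$ other than $t_{k+1}$. Prop.~IV.1, applied with $\ell=t_{k+1}-t_k-h/2$, gives $\x^\epsilon-\y\to0$ uniformly on $(a_k^\epsilon,t_{k+1}-h]$. By Gronwall's inequality, this convergence extends up to the first marked instant in $J$, or over all of $J$ if there is none.

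By (a), $C\y$ has opposite signs at the ends of $J$. So for small $\epsilon$ there is a first marked instant $a_{k+1}^\epsilon\in J$. Since $C\y(a_{k+1}^\epsilon)\to0$, it tends to $t_{k+1}$, and the state after the jump tends to $\x(t_{k+1}^+)$. This completes the induction.

The last arc avoids $\M$ until slightly after $T$, so Prop.~IV.1 covers it up to $T$. Each of the $N+1$ pieces of $\x^\epsilon$ therefore converges in $d_H$ to the corresponding arc of $\x$.

(b)$\Rightarrow$(c). Mark the crossing instants of a noisy solution. It is then an $\epsilon$-solution with $\epsilon=(1+\|b\|)\max_{[0,T]}|\nu|$. Noise-free solutions are $\epsilon$-solutions for every $\epsilon$, so (b) also gives continuous dependence.

(c)$\Rightarrow$(a). Suppose that the reset at $t_*$ is grazing, and put $\x_*=\x(t_*)$. Let $\tilde\x$ agree with $\x$ on $[0,t_*]$ and follow the base system afterwards. Then $\tilde e=C\tilde\x$ has the same sign $\sigma\in\{-1,1\}$ on both sides of $t_*$.

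Choose a polynomial $w$ with $w(t_*)=\sigma$ such that, at each crossing $\bar t_i<t_*$,
\begin{equation}\label{w}
w(\bar t_i)=\dots=w^{(n-1)}(\bar t_i)=0,\qquad
\int_0^{\bar t_i}e^{H(\bar t_i-s)}Bw(s)\,ds=0 .
\end{equation}
Such a polynomial exists. Otherwise, evaluation at $t_*$ would be a linear combination of the finitely many functionals in \eqref{w}. By density this would hold on $C^n[0,t_*]$, and it fails for a function supported near $t_*$ and nonzero there.

Let $\mathbf v$ solve $\dot{\mathbf v}=A_o\mathbf v+bw$ with $\mathbf v(0)=0$. Then $\nu=C\mathbf v-w$ is a Bohl function. With noise $\epsilon\nu$, the function $\x^\epsilon=\tilde\x+\epsilon\mathbf v$ satisfies \eqref{noisy} between jumps, and its measured error is $\tilde e+\epsilon w$. By \eqref{w}, the $z$-component of $\mathbf v(\bar t_i)$ is zero. So $\x^\epsilon$ obeys the resetting law at each $\bar t_i<t_*$.

For small $h>0$, one has $\sigma w>0$ and $\sigma\tilde e\geq0$ on $[t_*-h,t_*+h]$. On $[0,t_*-h]$, the one-sided orders of the zeros of $\tilde e$ are less than $n$, so $|w|\leq K|\tilde e|$ there for some $K$. For small $\epsilon>0$, the measured error therefore vanishes in $[0,t_*+h]$ exactly at the crossings $\bar t_i<t_*$. Hence $\x^\epsilon$ is the noisy solution from $\x_0$ on that interval, and it converges to $\tilde\x$.

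It remains to show that $d_H$ detects the missing reset. Fix $T\in(t_*,t_*+h)$. The closure of $\x([0,T])$ is a finite union of arcs $\{e^{Ar}\y_0:0\leq r\leq\ell\}$, with $\ell>0$ and $e^{Ar}\y_0\notin\M$ for $0\leq r<\ell$.

Suppose that this closure contains $e^{As}\x_*$ for all small $s>0$. Then one of the arcs satisfies $e^{As_i}\x_*=e^{Ar_i}\y_0$ along a sequence $s_i\downarrow0$. Since $e^{A(r_i-s_i)}\y_0=\x_*\in\M$ and $r_i-s_i<\ell$, necessarily $-s_i\leq r_i-s_i<0$. In the limit $\y_0=\x_*\in\M$, a contradiction.

Thus $d_H(\x^\epsilon([0,T]),\x([0,T]))$ does not tend to zero for any $T\in(t_*,t_*+h)$, and $\x_0$ is sensitive. $\Box$

\medskip
In particular, for these systems nothing is lost by testing only Bohl noise in Def.~IV.1.

\section{Typical initial conditions}

\subsection{Continuous dependence}

\head{Proposition V.1} {\em Every reset control system \eqref{loop} has continuous dependence at almost every initial condition.}

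\head{Proof} Let $U_0=\{C\x_0\neq0\}$, $\bar t_0=0$ and $X_0(\x_0)=\x_0$. For $k\geq1$, let $U_k\subset U_0$ be the open set of points near which $\bar t_1,\dots,\bar t_k$ are finite analytic functions of $\x_0$. The state $X_k(\x_0)=\x(\bar t_k^+)$ is analytic on $U_k$.

Consider a component of $U_k$. If $X_k$ maps it into $\M_{RU}$, then $\bar t_{k+1}=\infty$ throughout it. Otherwise $X_k^{-1}(\M_{RU})$ is null and relatively closed in the component. Remove that set, and apply Prop.~A.2 to $g(t,\x_0)=Ce^{At}X_k(\x_0)$.

Let $\x_0$ be a point where the conclusion of Prop.~A.2 holds. Near $(0,\x_0)$, the function $g$ has no zero with $t>0$. For $k=0$ this holds because $g(0,\x_0)\neq0$. For $k\geq1$ it holds because the graph of zeros through $(0,\x_0)$ must be $t=0$.

If $g(\cdot,\x_0)$ has a least positive zero, then by compactness the graph through it gives the least positive zero at all nearby points. So $\x_0\in U_{k+1}$. If there is no positive zero, compactness gives $\bar t_{k+1}(\x_0^*)\to\infty$ as $\x_0^*\to\x_0$.

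Hence almost every $\x_0$ either lies in every $U_k$, or lies in some $U_k$ and satisfies $\bar t_{k+1}(\x_0^*)\to\infty$ as $\x_0^*\to\x_0$. In the first case $\bar t_k\to\infty$ by Prop.~III.1. In both cases, the nearby trajectories on $[0,T]$ consist of boundedly many arcs, whose initial points and durations converge to those of $\x$.

If $T$ is a crossing instant but not a reset instant, there may be one extra short arc. It shrinks to $\x(T^+)=\x(T)$. Convergence in $d_H$ follows. $\Box$

\subsection{Insensitivity for odd non-reset order}

Grazing and transversality depend only on the reduced system, and preimages of null sets under the quotient map are null. In this subsection, $A$, $F$, $C$ and $c$ therefore refer to \eqref{red}.

Let $\Phi(t)$ be the upper left $m\times m$ block of $e^{At}$. The base error from $(\xi,0)$ is $c\Phi(t)\xi$. Let $\varphi$ be the function with Laplace transform
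\[
\hat\varphi(s)=\Big(s^m-\sum_{j=1}^ms^{m-j}\big[f_j+G_j(sI-H)^{-1}B\big]\Big)^{-1}
=\frac{\det(sI-H)}{\det(sI-A)} .
\]
For full reset with a minimal plant and no exosystems, $\hat\varphi$ is the base sensitivity function divided by the monic denominator of the plant.

Since $\hat\varphi$ has relative degree $m$, the function $\varphi$ vanishes to order exactly $m-1$ at $0$. Taking Laplace transforms in \eqref{red} gives
\begin{equation}\label{pD}
c\Phi(t)\xi=p_\xi(D)\varphi(t),\qquad p_\xi(s)=\xi_1s^{m-1}+\xi_2s^{m-2}+\dots+\xi_m .
\end{equation}
The after-reset states form the space $V=\{\xi\in\R^m:\xi_1=0\}$. By \eqref{pD}, $c\Phi(\tau)$ vanishes on $V$ exactly when $\varphi$ has a zero of order at least $m-1$ at $\tau$.

\head{Definition V.1 (collapsing time)} {\em A time $\tau>0$ is collapsing if $\varphi$ has a zero of order at least $m-1$ at $\tau$ and $\det\Phi(\tau)=0$.}

\head{Proposition V.2} {\em For a reset control system \eqref{loop}, almost every initial condition has only transversal crossings, and is insensitive to noise, in each of the following cases:
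\begin{itemize}
\item[(i)] $m$ is odd;
\item[(ii)] there is no collapsing time;
\item[(iii)] all positive zeros of $\varphi$ are simple.
\end{itemize}}

\head{Proof} By Prop.~IV.2, it is enough to prove transversality.

{\em Step 1 (the first crossing).} Apply Prop.~A.2 to $Ce^{At}\x_0$ on $\{C\x_0\neq0\}$. Along a graph $t=\theta(\x_0)$ of multiple zeros, differentiating $Ce^{A\theta(\x_0)}\x_0=0$ would give $Ce^{A\theta}=0$. This is impossible. So for almost every $\x_0$, the first crossing is transversal or does not exist. If $m=1$ there is no second crossing, and the proof is complete. Assume from now on that $m\geq2$.

Where the first crossing is transversal, the map $\x_0\mapsto\xi(\bar t_1)\in V$ is a submersion. Indeed, its derivative is the composition of three surjections: $e^{A\bar t_1}$, the projection onto $\ker C$ along $A\x(\bar t_1)$, and $(\xi,z)\mapsto\xi$. It therefore suffices to prove transversality of all later crossings for almost every $\xi\in V$.

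{\em Step 2 (the return map).} Let $V'=\{\xi\in V:\xi_2\neq0\}$, which has full measure in $V$. For $\xi\in V'$, the function $g(t,\xi)=c\Phi(t)\xi$ has a simple zero at $t=0$. Let $\tau(\xi)\leq\infty$ be its least positive zero. Call $\xi\in V'$ {\em regular} if $\tau(\xi)$ is finite, this zero is simple, and $\det\Phi(\tau(\xi))\neq0$.

The regular points form an open set, on which $\tau$ and the return map $\mathcal P(\xi)=\Phi(\tau(\xi))\xi\in V$ are analytic. For $\xi\in V$ one has $A(\xi,0)=(F\xi,0)$, and hence $\dot\Phi(t)\xi=\Phi(t)F\xi$. Consequently,
\[
d\mathcal P(\eta)=\Phi(\tau)\big(\eta+d\tau(\eta)F\xi\big),\qquad\eta\in V .
\]
If this vanishes, then $\eta+d\tau(\eta)F\xi=0$. The first coordinate of this equation is $d\tau(\eta)\xi_2=0$, so $d\tau(\eta)=0$ and $\eta=0$. Thus $\mathcal P$ is a local diffeomorphism at regular points.

{\em Step 3 (the points that are not regular).} Let $Z$ be the set of $\xi\in V'$ that have finite $\tau(\xi)$ and are not regular. It is claimed that $\tau(\xi)$ is collapsing for almost every $\xi\in Z$.

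Suppose first that $\tau(\xi)$ is a multiple zero. By Prop.~A.2, outside a null set it lies on a graph $t=\theta(\xi')$ of multiple zeros. Differentiating $g(\theta(\xi'),\xi')=0$ shows that $c\Phi(\theta(\xi'))$ vanishes on $V$. In particular $\varphi(\theta(\xi'))=0$, so $\theta$ is locally constant, with value $\tau=\tau(\xi)$.

Both $g(\tau,\cdot)$ and $\partial_tg(\tau,\cdot)$ then vanish on $V$. By \eqref{pD}, $\varphi(\tau)=\dots=\varphi^{(m-1)}(\tau)=0$. These numbers are the entries of the first row of $\Phi(\tau)$, so $\tau$ is collapsing.

Suppose next that $\det\Phi(\tau(\xi))=0$. The function $\det\Phi$ is analytic and equals $1$ at $0$, so it has countably many zeros. If such a zero $\tau$ is not collapsing, the points with $\tau(\xi)=\tau$ lie in the proper subspace $V\cap\ker c\Phi(\tau)$ of $V$. This proves the claim.

{\em Step 4 (parity).} In case (ii), Step 3 shows that $Z$ is null. In case (i), let $\xi\in V'$ and let $\tau$ be any collapsing time. The polynomial $p_\xi$ has odd degree $m-2$. Hence $p_\xi(s)=(s-\lambda)q(s)$ with $\lambda$ real and $\deg q=m-3$. Put
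\[
u(t)=e^{-\lambda t}\,q(D)\varphi(t).
\]
Since $\varphi$ has zeros of order at least $m-1$ at both $0$ and $\tau$, one has $u(0)=u(\tau)=0$. By \eqref{pD}, $\dot u(t)=e^{-\lambda t}g(t,\xi)$. Rolle's theorem gives $\tau(\xi)<\tau$. So $\tau(\xi)$ is never collapsing, and $Z$ is null in this case too.

{\em Step 5 (iteration).} In cases (i) and (ii), the set $Z_0=Z\cup(V\setminus V')$ is null. Let $Z_{k+1}$ be the set of regular points that $\mathcal P$ maps into $Z_k$. By Step 2, every $Z_k$ is null. From a point outside their union, each iterate is regular or has no further crossing. All later crossings are then transversal.

Finally, if $m\geq3$ then (iii) implies (ii). If $m=2$, the error after any crossing is a multiple of $\varphi$, so (iii) gives transversality directly. $\Box$

\subsection{Sensitivity for even non-reset order}

In Example IV.1, $\varphi(t)=e^t\sin t\cos^2t$ and $\pi/2$ is a collapsing time. By Step 1 above, almost every solution has a transversal first crossing, and it then grazes $\pi/2$ later. So almost every initial condition of that loop is sensitive, although continuous dependence holds almost everywhere. Sensitivity on an open set can occur for every even $m$, with only one reset state.

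\head{Proposition V.3} {\em For every even $m\geq2$, there is a minimal strictly proper plant of order $m$ with the following property. Its loop with a Clegg integrator, without exogenous inputs, has a nonempty open set of sensitive initial conditions.}

\head{Proof} Let $\kappa=3\pi/2$. The equation $\lambda e^\lambda=\kappa$ has a real root $\lambda_0>0$ and the roots $\pm\ii\kappa$. It has infinitely many further conjugate pairs of roots, given by the branches of the Lambert function \cite{lambert}. Let $\chi$ be the monic real polynomial of degree $m+1$ whose roots are $\lambda_0$, $\pm\ii\kappa$ and $(m-2)/2$ of the further pairs.

Write $\chi(s)=s\,d(s)+\chi(0)$, and take the plant $\chi(0)/d(s)$. The base system is $\dot z=e$, $d(D)e=-\chi(0)z$. Its states correspond linearly and bijectively to the solutions of $\chi(D)z=0$. By the choice of the roots, every such solution satisfies
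\begin{equation}\label{delay}
e(t+1)=\dot z(t+1)=\kappa z(t),\qquad t\in\R .
\end{equation}
An after-reset state has $z(0)=\dot z(0)=0$. By \eqref{delay}, its base error satisfies $e(0)=e(1)=\dot e(1)=0$. Thus
\[
\psi(t)=\frac{e(t)}{t(1-t)^2}
\]
extends continuously to $[0,1]$, and it depends linearly on the after-reset state.

Consider the after-reset state $\x_1$ given by
\[
z_1(t)=e^{\lambda_0t}-\cos\kappa t-\frac{\lambda_0}{\kappa}\sin\kappa t .
\]
By \eqref{delay}, $z_1(-1)=0$. Moreover,
\[
\frac{d}{dt}\big(e^{-\lambda_0t}z_1(t)\big)=\frac{\lambda_0^2+\kappa^2}{\kappa}\,e^{-\lambda_0t}\sin\kappa t ,
\]
which is positive on $(-1,-2/3)$ and negative on $(-2/3,0)$. Hence $z_1>0$ on $(-1,0)$, and the error $e_1(t)=\kappa z_1(t-1)$ is positive on $(0,1)$. In addition,
\[
\dot e_1(0)=\lambda_0^2+\kappa^2>0,\qquad \ddot e_1(1)=\kappa(\lambda_0^2+\kappa^2)>0 .
\]
So $\psi>0$ on $[0,1]$ for $\x_1$, and therefore for all states in a neighborhood $W$ of $\x_1$ in $\M_R$. From each state in $W$, the next crossing is a double zero at $t=1$, with $z(1)=\int_0^1e(t)\,dt>0$. This is a grazing reset.

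The base flow is transversal to $\ker C$ at $\x_1$. For small $h>0$, every initial condition near $e^{-hA}\x_1$ therefore lies outside $\M$ and is in $W$ just after its first crossing. By Prop.~IV.2, all these initial conditions are sensitive. $\Box$

\medskip
Stability does not remove this phenomenon. Replacing $A$ by $A-aI$ multiplies every solution by $e^{-at}$, and so preserves grazing. It turns the Clegg integrator into the first order reset element $1/(s+a)$. For $a>\|A\|$ the resulting loop is globally exponentially stable, since resets do not increase $\|\x\|$.

\section{Conclusions}

For full and right reset loops with a strictly proper plant, a solution starting outside the reset set is sensitive to noise exactly when it has a grazing reset. A loop of non-reset order $m$ that is sensitive on a set of positive measure exists if and only if $m$ is even. Continuous dependence holds almost everywhere regardless of parity, and the same integer $m$ gives the sharp bound on the number of resets in a short window.

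For even $m$, a collapsing time has been shown to be necessary for sensitivity on a set of positive measure. It is not claimed to be sufficient. Compensators whose non-reset states drive their reset states are not covered, since the estimate \eqref{cone} and the representation \eqref{pD} both use the right reset structure.

\appendix

\head{Proposition A.1} {\em Let $m\geq2$ and $s_1<\dots<s_m\leq s_1+\delta$. Use the notation of the proof of Prop.~III.1. For $t\in I_l$, $s$ in the interior of $I_k$, and $0\leq p<m$,
\[
|\Gamma_p(t,s)|\leq(p+1)(3\delta)^p\,\omega_l/\omega_k .
\]}

\head{Proof} The function $\Gamma_p(\cdot,s)$ vanishes at the nodes, so assume that $t$ is not a node. Lagrange's formula gives
\begin{equation}\label{lag}
\Gamma_p(t,s)=(t-s)_+^p-\Omega(t)\sum_{r>k}\frac{(s_r-s)^p}{(t-s_r)\Omega'(s_r)} .
\end{equation}
Let $\mu$ be an interior point of $I_k$ with $|\Omega(\mu)|=\omega_k$.

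{\em Case $p=0$, $l=k$.} The interpolant of the step is nonconstant, of degree at most $m-1$. By Rolle's theorem, its derivative vanishes inside each of the other $m-2$ intervals, and hence nowhere else. So the interpolant increases from $0$ to $1$ on $I_k$, and $|\Gamma_0|\leq1$.

{\em Case $p=0$, $l\neq k$.} By \eqref{lag}, $\Gamma_0(t,s)/\Omega(t)$ is the sum of the residues of $1/((\zeta-t)\Omega(\zeta))$ in the half-plane $\operatorname{Re}\zeta>\mu$. Let $a$ be the distance from $\mu$ to the endpoint of $I_k$ on the side of $t$. For $\zeta=\mu+\ii y$,
\[
|\zeta-t|\geq\sqrt{a^2+y^2},\qquad |\Omega(\zeta)|\geq\omega_k\frac{\sqrt{a^2+y^2}}{a}.
\]
Integration along this vertical line gives
\[
|\Gamma_0(t,s)|\leq\frac{\omega_l}{2\pi\omega_k}\int_\R\frac{a\,dy}{a^2+y^2}=\frac{\omega_l}{2\omega_k}.
\]

{\em Case $p\geq1$.} Let $\gamma$ be the boundary of the half-disc $\{|\zeta-\mu|\leq2\delta,\ \operatorname{Re}\zeta\geq\mu\}$. The nodes it encloses are $s_{k+1},\dots,s_m$. By \eqref{lag},
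\[
\Gamma_p(t,s)-(t-s)^p\Gamma_0(t,s)=\frac{\Omega(t)}{2\pi\ii}\oint_\gamma\frac{(t-s)^p-(\zeta-s)^p}{t-\zeta}\,\frac{d\zeta}{\Omega(\zeta)} .
\]
On $\gamma$, one has $|\zeta-s_r|\geq|\mu-s_r|$ for every $r$, so $|\Omega(\zeta)|\geq\omega_k$. The difference quotient has modulus at most $p(3\delta)^{p-1}$, and $\gamma$ has length less than $6\pi\delta$. The right side therefore has modulus at most $p(3\delta)^p\omega_l/\omega_k$. The first two cases bound $|(t-s)^p\Gamma_0|$ by $\delta^p\omega_l/\omega_k$, and the result follows. $\Box$

\head{Proposition A.2} {\em Let $U$ be an open subset of a Euclidean space. Let $g$ be real analytic on $\R\times U$, with $g(\cdot,x)\not\equiv0$ for each $x$. Then almost every $x\in U$ has the following property. If $t_0$ is a zero of order $j$ of $g(\cdot,x)$, then the zeros of $g$ near $(t_0,x)$ form the graph of an analytic function $t=\theta(x')$, and all of them have order $j$ in $t$.}

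\head{Proof} Fix $j\geq1$. By the implicit function theorem, the set $\{\partial_t^{j-1}g=0,\ \partial_t^jg\neq0\}$ is a countable union of graphs of analytic functions $\theta$ over open balls. On each ball, the analytic function
\[
\sum_{i<j}\big(\partial_t^ig(\theta(x),x)\big)^2
\]
either vanishes identically or has a null zero set. Remove these null sets, for all balls and all $j$.

At a remaining $x$, a zero of order $j$ lies on a graph that consists entirely of zeros of order $j$. Near that zero $\partial_t^jg\neq0$. By Rolle's theorem, each $g(\cdot,x')$ has at most $j$ zeros there, counted with multiplicity. The graph therefore contains all of them. $\Box$

\end{document}
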